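\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title[Which Experiments Can Be Split?]{Which Experiments Can Be Split? Generic Machine Learning Inference under Arbitrary Randomization Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generic machine learning inference trains a proxy for treatment effects on one part of an experiment and evaluates it on the other. It leaves the learner unrestricted, but takes assignments to be independent. We ask which randomization designs can be split in this way. For uniformly random splits we give a necessary and sufficient condition for the absence of asymptotic bias, and show that it already implies normality. A design that changes the limiting imbalance of even one covariate violates the condition at every split ratio. In contrast, every design can be split by the following rule: \emph{run the randomization again and hold out the units whose treatment changes}. Given the training data, each held-out unit is then treated with probability exactly one half. Among the usual level-$\alpha$ lower confidence bounds from $J$ such splits, the $(k+1)$-th smallest exceeds all the split-specific estimands with probability at most $(2k+1)/(J+1)+2\alpha$, up to a normal approximation for the outcome noise alone. This holds for every design and every learner, and the factor two in the first term is sharp. Under stratification and convex rerandomization, one such split with ordinary robust standard errors is already valid.
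\end{abstract}

\maketitle

\section{Introduction}

Experimenters seldom toss an independent coin for each unit. They stratify, form pairs, assign whole villages, or redraw the assignment until the baseline covariates look balanced \cite{BM,MR}. When they later look for heterogeneous effects, many use the generic approach of Chernozhukov, Demirer, Duflo and Fern\'andez-Val \cite{CDDF}, henceforth CDDF. A machine learning (ML) proxy for the effects is trained on an auxiliary sample. A separate main sample is used to estimate the best linear predictor (BLP) of the effects given the proxy and the sorted group average treatment effects (GATES). The learner can be left unrestricted because, with independent observations, the auxiliary sample says nothing about who is treated in the main sample.

A designed experiment removes this protection. If the treated units are too rich in one half of a balanced experiment, they are too poor in the other half, and a learner can turn this information into apparent heterogeneity. Pairs and clusters can be kept together, and CDDF suggest a stratified split for stratified experiments. However, rerandomization, sequential minimization \cite{PS} and the Gram--Schmidt walk \cite{HSSZ} tie all assignments together and leave no independent pieces. We therefore ask: \emph{which designs can be split so that inference remains valid for every learner?}

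If the split is uniformly random, very few can. We identify the property of the design that determines the worst-case bias. We then show that when this bias vanishes, covariate imbalances have the same limit laws as under coin tossing. Any first-order gain in balance is therefore paid for by a bias at least of the order of the standard error.

If the split may depend on the assignment, all designs can. We draw a second, unused assignment from the same design, train on the units where the two assignments agree, and evaluate on the units where they differ. We call this the \emph{twin split}. It requires only the ability to rerun the randomization code, and it removes the bias exactly. Removing bias does not deliver a standard error, since an arbitrary design need not obey any central limit theorem. Our main result is that the quantile-aggregated interval of CDDF, computed over twin splits with standard errors that ignore the design, has an error guarantee that holds for all designs and learners.

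This generality has a price. The interval must use outer quantiles across splits, and we show that the median cannot replace them. Also, the guarantee concerns the range of the split-specific estimands. That is enough to test homogeneity or to establish that some group is harmed. For stratified and rerandomized designs we prove more: the ordinary interval from a single twin split covers its own estimand.

Section 2 sets up the problem and discusses earlier work. Section 3 compares random and twin splits, Section 4 develops inference, and Section 5 concludes. Proofs are in the appendices.

\section{A Framework Agnostic about Design and Learner}

\subsection{Model and Causal Quantities} There are $N$ units. We condition on their covariates $Z_1,\dots,Z_N$, which we take to be distinct, and code treatment as $D_i\in\{-1,1\}$. The potential outcomes are
\begin{equation}\label{model}
Y_i(d)=b_i+d\,s_i/2+\varepsilon_i(d),\qquad \E\varepsilon_i(d)=0,
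\end{equation}
where $s_i=s_0(Z_i)$ is the conditional average treatment effect (CATE), $b_i$ is a nonrandom baseline, and the pairs $(\varepsilon_i(1),\varepsilon_i(-1))$ are independent across units. We observe $Y_i=Y_i(D_i)$. The case $\varepsilon=0$ is the finite-population model, in which the potential outcomes are arbitrary numbers and $s_i$ is the individual effect.

The \emph{design} is the law $\pi$ of $D=(D_i)_{i\le N}$. It is any distribution on $\{-1,1\}^N$ and may depend on all the covariates. The vector $D$ is independent of the potential outcomes. In asymptotic statements all objects may vary with $N$.

\subsection{Learners, Estimators and Targets} A split partitions the units into an auxiliary sample $A$ and a main sample $M$ of size $n$. A \emph{learner} is any measurable map from the covariates, $(A,D_A,Y_A)$ and an independent random seed to two matrices with rows indexed by $M$: controls $C$ and features $V$. Let $\F$ be the $\sigma$-field generated by the learner's inputs.

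The second stage is the least squares regression of $Y_i$ on $C_i$ and $D_iV_i/2$ over $i\in M$. For a fixed vector $\ell\neq0$, let $\hat\theta$ be $\ell'$ times the coefficient of $D_iV_i/2$. With proxies $B$ for the baseline and $S$ for the CATE, and groups $G_1,\dots,G_K$ formed from $S$, the regressions of CDDF at propensity $1/2$ are
\[
\text{BLP: } V=(1,S-\bar S),\ C=(1,B,S);\qquad
\text{GATES: } V=(1_{G_1},\dots,1_{G_K}),\ C=(B,V).
\]
Write $\hat\theta=\sum_{M}a_iY_i$, where the weights $a_i$ depend only on the regressors. We set $a=0$ if the regression is singular. The robust standard error is $\hat\sigma=(\sum_M a_i^2\hat e_i^2)^{1/2}$, where $\hat e$ is the residual. By \eqref{model},
\begin{equation}\label{decomp}
\hat\theta=\theta+\Delta+\eta,\qquad
\theta=\sum_M a_iD_is_i/2,\quad \Delta=\sum_M a_ib_i,\quad \eta=\sum_M a_i\varepsilon_i(D_i).
\end{equation}
Here $\theta$ is the estimand, $\Delta$ is the error due to imbalance, and $\eta$ is the error due to outcome noise. The difficulty created by the design lies in $\Delta$.

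The BLP or GATES parameter of the held-out units is $\bar\theta=\ell'(V'V)^{-1}V's$. We have $\theta=\bar\theta$ exactly if there are no controls, or if $s$ lies in the span of $V$ and the regression is nonsingular. In particular, a constant CATE gives $\theta=0$ for the BLP slope and for all differences of GATES. In other cases $\theta$ is the coefficient that the regression would return if the outcome were $D_is_i/2$. Theorem \ref{thm:single} gives conditions under which it differs negligibly from $\bar\theta$.

\subsection{Relationship to the Literature} CDDF, Wager \cite{Wager} and Fava \cite{Fava} assume independent observations, and Imai and Li \cite{IL} study GATES under complete randomization. The closest work is that of Lu, Shi, Liu and Ding \cite{LSLD} on unbiased ML adjustment of average effects; see also \cite{AM}. They construct splits with conditionally independent folds for Bernoulli, completely randomized, stratified and matched-pair experiments. We require only conditional symmetry, which turns out to be available for every design. Cross-fitting of nuisance functions with dependent units is studied in \cite{BLH,Gradina}. Randomization tests accommodate general designs and ML statistics, but their exact validity concerns sharp hypotheses \cite{DFM,ZZ}. A constant CATE is not a sharp hypothesis. We know of no earlier guarantee for it that leaves both the design and the learner unrestricted.

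Several of our ingredients are classical. The tension between balance and predictability goes back to Blackwell and Hodges \cite{BH}. Passing from two copies of a vector to their sum and difference is the duplication device for Ising models \cite{Percus}, and resembles Gaussian data fission \cite{LDWR}. With no learner and constant individual effects, contrasts among switched units arise when a permutation test is inverted \cite{Tritchler}, in the tradition of Hartigan's typical values \cite{Hartigan}. Our main proof adapts the tournament count behind the jackknife+ \cite{BCRT}. What makes it apply is that twin experiments share their training data, while each has outcome noise that the other never observes.

\section{Main Results on Splitting Rules}

\subsection{Uniformly Random Splits} In this subsection $A$ is a uniformly random set of $t$ units, independent of $D$. Suppose that the treatment has no effect on anyone. The BLP and GATES coefficients are then linear transformations of $\sum_M D_iV_iR_i$, where $R$ is the residual of $Y$ on $C$. The weights $V_iR_i$ sum to zero, and they depend on the assignment only through $D_A$. This motivates the following definition, in which the outcomes can be viewed as part of the seed.

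\begin{definition}[Scores and Predictability]
A \emph{score} is a statistic $T=n^{-1/2}\sum_M v_iD_i$, where $v$ is a function of $(A,D_A)$ and an independent seed, $|v_i|\le1$, and $\sum_Mv_i=0$. For $0\le t\le N-2$, the \emph{predictability} of the design is
\[
\rho(t)=\E|m_I-m_{I'}|,\qquad m_i=\E[D_i\mid A,D_A],
\]
where $(I,I')$ is a uniformly random pair of distinct units of $M$.
\end{definition}

Fair coins and complete randomization have $\rho=0$. The next result shows that $\rho$ determines the worst-case bias, and that it controls the whole distribution of the score as well.

\begin{theorem}[Characterization for Random Splits]\label{thm:random}
(i) For every design,
\[
\lfloor n/2\rfloor\, n^{-1/2}\rho(t)\ \le\ \sup_{\text{scores}}\E T\ \le\ n^{1/2}\rho(t).
\]
For suitable fixed outcomes in $\{-1,1\}$ that are unaffected by treatment, the GATES score of some learner attains a quarter of the lower bound.

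(ii) Suppose that $N^{-1}\sum_iD_i\to_P0$ and $\sqrt N\rho(\lfloor\kappa N\rfloor)\to0$ for some $\kappa\in(0,1)$. Let $0\le t\le\kappa'N$ for a fixed $\kappa'<\kappa$. Then, for every sequence of scores and every real $u$,
\[
\E\Big|\E[e^{\mathrm{i}uT}\mid A,D_A,v]-\exp\{-u^2\|v\|^2/(2n)\}\Big|\to0 .
\]
\end{theorem}

Thus scores are asymptotically unbiased at all split ratios if and only if $\sqrt N\rho(\lfloor\kappa N\rfloor)\to0$ for all $\kappa\in(0,1)$. If about half of the units are treated, they are then also conditionally normal, with the variance they would have under coin tossing. Since (ii) allows $t=0$, it restricts the design itself.

\begin{corollary}[No Balance without Bias]\label{cor:balance}
Suppose that $N^{-1}\sum_iD_i\to_P0$. Let $x$ be a covariate with $|x_i|\le1$, $\sum_ix_i=0$ and $N^{-1}\|x\|^2\to\sigma^2$. If $N^{-1/2}\sum_ix_iD_i$ has a limit law other than $N(0,\sigma^2)$, then $\liminf_N\sqrt N\rho(\lfloor\kappa N\rfloor)>0$ for every $\kappa\in(0,1)$.
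\end{corollary}

\begin{example}[A Rerandomized Placebo]\label{ex:placebo}
Draw $Z_i=(y_i,X_i)$ independently and uniformly from $\{-1,1\}^{1+q}$, and let $Y_i=y_i$. Toss fair coins until $\|N^{-1/2}\sum_iD_iX_i\|\le r$, and split the sample in half at random. Let $W_A=n^{-1/2}\sum_AD_iX_i$ and define $W_M$ similarly. Omit $B$, and take $S(Z)=yX'W_A/\|W_A\|$. Up to scale, this is the Horvitz--Thompson estimate of a CATE that is linear in the orthonormal dictionary $yX$.

Under unrestricted coin tossing, the $t$-statistic of the BLP slope is $W_M'W_A/\|W_A\|+o_P(1)$, and $(W_A,W_M)$ is asymptotically standard normal. The acceptance probability given the covariates tends to a positive constant. So the expansion also holds under the design, and the limit law is conditioned on $\|W_A+W_M\|\le\sqrt2\,r$. As $r\to0$, the limit law of the $t$-statistic approaches that of $-(\chi^2_q/2)^{1/2}$. With $q=20$ and small $r$, the two-sided $5\%$ test finds heterogeneity with limiting probability above $0.99$.
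\end{example}

\subsection{Twin Splits} We now let the design choose the split.

\begin{definition}[Twin Split]
Draw $D'\sim\pi$ independently of everything else, and set
\[
A=\{i:D_i'=D_i\},\qquad M=\{i:D_i'\ne D_i\}.
\]
The learner receives $(A,D_A,Y_A)$ as before, and is not shown $D'_M$.
\end{definition}

\begin{theorem}[Every Design Can Be Split]\label{thm:twin}
(i) Under the twin split, for every design and learner, $D_M$ and $-D_M$ have the same law given $\F$. Consequently,
\[
\Pr(D_i=1\mid\F)=1/2\ \text{ for } i\in M,\qquad \E[\hat\theta-\theta\mid\F]=0.
\]
(ii) A split based on $D$ and independent randomness has this symmetry if and only if $M=\{i:D_i\ne D_i'\}$ for some exchangeable pair $(D,D')$.
\end{theorem}

\begin{remark}[Familiar Special Cases]
For fair coins, the twin split holds out each unit independently with probability $1/2$. For matched pairs it holds out whole pairs, and for cluster designs whole clusters. Under stratified randomization it holds out equally many treated and control units from each stratum. When half of each stratum is treated, this is the stratified split suggested by CDDF, with a random size.
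\end{remark}

\begin{remark}[Unequal Propensities]
A unit with propensity $p_i$ is held out with probability $2p_i(1-p_i)$. The weight $\{p_i(1-p_i)\}^{-1}$ used by CDDF offsets this selection. Weighted regressions fit our framework after $Y_i$, $C_i$ and $V_i$ are multiplied by the square root of the weight.
\end{remark}

\section{Design-Robust Inference Methods}

\subsection{Multiple Splits under an Arbitrary Design} Draw $J$ independent twins of $D$, and apply the same learner, with independent seeds, to the resulting splits. For $z\ge0$, let $[L_j,U_j]=[\hat\theta_j\pm z\hat\sigma_j]$ be the interval from split $j$, and let $\theta_j$ be its estimand. A split may be \emph{discarded} on the basis of its regressors, and is always discarded if the regression is singular. A discarded split remains in the list with $[L_j,U_j]=[-\infty,\infty]$. Our only condition concerns the outcome noise.

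\begin{itemize}
\item[(N)] Hold fixed any values of $(M,D_M,C,V)$ for which the split is not discarded. Then, over the noise in the main sample, $\Pr(\eta>z\hat\sigma)\le\alpha$ and $\Pr(\eta<-z\hat\sigma)\le\alpha$.
\end{itemize}

This is a statement about regression with fixed regressors, so $\pi$ plays no role in it. In the finite-population model it holds with $z=\alpha=0$. The next lemma verifies it for noisy outcomes.

\begin{lemma}[Robust Standard Errors Satisfy (N)]\label{lem:noise}
Suppose that the number of regressors and $\E\varepsilon_i(d)^4$ are bounded above, and that $\E\varepsilon_i(d)^2$ is bounded away from zero. Discard a split if $\max_i|a_i|>\lambda\|a\|$, where $\lambda\in(0,1)$. Then (N) holds with $\alpha=1-\Phi(z)+c\lambda^{2/3}$, where $c$ depends only on $z$ and these bounds.
\end{lemma}

\begin{theorem}[Validity for Every Design and Learner]\label{thm:main}
Under (N), for every design, learner, $N$, $J$ and integer $k\ge0$,
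\begin{equation}\label{main}
\Pr\big(\#\{j:L_j\le\theta_j\}\le k\big)\ \le\ \frac{2k+1}{J+1}+2\alpha .
\end{equation}
The same bound holds for $\#\{j:U_j\ge\theta_j\}$.
\end{theorem}

Let $L$ be the $(k+1)$-th smallest $L_j$ and $U$ the $(k+1)$-th largest $U_j$. This is the $\beta$-quantile interval of CDDF with $\beta\approx k/J$. The theorem has three direct consequences.

First, each of the events $L>\max_j\theta_j$ and $U<\min_j\theta_j$ has probability at most the right side of \eqref{main}. The maximum can be replaced by the $(k'+1)$-th largest estimand if $k$ is replaced by $k+k'$ in the bound, and similarly for the minimum. For example, $U<0$ for the lowest GATES is valid evidence that this estimand is negative in some split.

Second, consider the hypothesis that $\theta_j\le0$ for every split. It holds for the BLP slope whenever the CATE is constant. A valid p-value is
\[
\frac{2\,\#\{j:L_j\le0\}+1}{J+1}+2\alpha .
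\]

Third, the finite-population model requires neither standard errors nor approximations. With $250$ twin splits, the sixth smallest point estimate is a lower confidence bound for $\max_j\theta_j$ with error probability at most $11/251<0.044$, whatever the potential outcomes are.

The next result shows that the first term of \eqref{main} cannot be improved for large $J$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\beta\in(0,1/2]$ and $0<\gamma<2\beta$. For $N$ a power of two, there are a design with pairwise independent fair assignments, fixed outcomes unaffected by treatment, and a learner such that, for the BLP slope and every $z\ge0$,
\[
\liminf_{N,J\to\infty}\Pr\big(\#\{j:L_j\le0\}<\beta J\big)\ge\gamma .
\]
\end{theorem}

\begin{remark}[Outer Quantiles Are Needed]
Taking $\beta=1/2$ shows that the median interval can be wrong with probability arbitrarily close to one. For this design no other half split rescues single-split inference either, as we note after the proof. Yet its first- and second-order assignment probabilities are those of fair coins.
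\end{remark}

\subsection{A Single Split under Stratification and Rerandomization} For several common designs, the twin split needs no aggregation. We use the following conditions, with all bounds uniform in $N$.

\begin{itemize}
\item[(R1)] The base design $\pi_0$ is either fair coins or complete randomization within strata. In the second case the smallest stratum size tends to infinity, and the treated shares are bounded away from $0$ and $1$.
\item[(R2)] The design is $\pi_0$ conditioned on $N^{-1/2}\sum_iD_iX_i\in\mathcal K_N$, an event whose probability is bounded away from zero. Here $\mathcal K_N\subseteq\mathbb R^q$ is any convex set, $q$ is fixed, and the $X_i$ are bounded. The eigenvalues of $N^{-1}\sum_i\tilde X_i\tilde X_i'$ are bounded away from zero, where $\tilde X_i$ is $X_i$ minus its stratum mean ($\tilde X_i=X_i$ for coins).
\item[(R3)] The potential outcomes and the number of regressors are bounded, and $\Var\,\varepsilon_i(d)$ is bounded away from zero. With probability tending to one, the entries of $C$ and $V$ are bounded and the eigenvalues of $C'C/n$ and $V'V/n$ are bounded away from zero.
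\end{itemize}

Condition (R2) covers Mahalanobis and coordinatewise balance criteria, as well as no rerandomization. Condition (R3) requires neither consistency nor stability of the learner.

\begin{theorem}[Validity of Ordinary Standard Errors]\label{thm:single}
Under (R1)--(R3) and the twin split, for each $z\ge0$,
\[
\Pr(\hat\theta-z\hat\sigma>\bar\theta)\le1-\Phi(z)+o(1),\qquad
\Pr(\hat\theta+z\hat\sigma<\bar\theta)\le1-\Phi(z)+o(1).
\]
Moreover, $\hat\theta-\bar\theta$ and $\hat\sigma$ are $O_P(N^{-1/2})$, and $\theta-\bar\theta=o_P(N^{-1/2})$.
\end{theorem}

The reason is geometric. After a random split, the main-sample imbalance is confined to a translate of $\mathcal K_N$ whose position the learner knows. After a twin split, it is confined to the intersection of that translate with its reflection. This set is convex and symmetric, and conditioning on such a set makes a centered normal statistic more concentrated. The corresponding fact for a full rerandomized experiment, with no learner, is due to Li, Ding and Rubin \cite{LDR}.

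The two inequalities are what the prediction interval of CDDF (their Theorem 4.2) requires. By Markov's inequality, they also justify twice the median p-value. The rates show that, for fixed $J$ and $\lambda\sqrt N\to\infty$, the interval $[L,U]$ extends only $O_P(N^{-1/2})$ beyond the range of the estimands in these designs.

\section{Conclusion and Extensions}

A uniformly random split is safe for every learner only if the design is, to first order, no better balanced than complete randomization. Splitting along a second draw of the randomization removes the bias for every design, and quantile aggregation then gives valid inference.

The proof of Theorem \ref{thm:main} extends without change to noise that is correlated within clusters, provided that treatment is constant within clusters, noise is independent across them, and the chosen standard error satisfies (N). Our estimands refer to the held-out units, and we do not cover interference or designs that adapt to outcomes. We also do not know whether the term $2\alpha$ in \eqref{main} is sharp.

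\appendix

\section{Proofs for Section 3}

\subsection*{Proof of Theorem \ref{thm:random}} (i) Let $\bar m$ be the mean of $m_i$ over $M$. Since $\sum_Mv_i=0$,
\[
\E T=n^{-1/2}\E\sum_Mv_i(m_i-\bar m)\le n^{-1/2}\E\sum_M|m_i-\bar m|\le n^{1/2}\rho(t).
\]
For the lower bound, form $\lfloor n/2\rfloor$ disjoint pairs in $M$ at random. In each pair put $v=1$ on a member with the larger $m_i$ and $v=-1$ on the other. Put $v=0$ on any remaining unit. Each pair contributes $n^{-1/2}\rho(t)$ to $\E T$.

Given outcomes $y\in\{-1,1\}^N$, let $G$ be the union of the pairs on which $y=v$, and take $C=V=(1_G,1_{M\setminus G})$. The mean of $y$ on $G$ is zero, so the score for $G$ has weights $v1_G$. For uniformly random $y$, each pair belongs to $G$ with probability $1/4$. Some fixed $y$ therefore attains a quarter of the bound.

(ii) We combine the product device of McLeish \cite{McLeish} with random thinning. Constants may depend on $u,\kappa,\kappa'$. Let $\mathcal G_0$ be generated by $(A,D_A)$ and the seed, and put $\delta=(\kappa-\kappa')/2$ and $x_j=\tan(uv_j/\sqrt n)$. For large $N$, both $\max_j|x_j|$ and $|\sum_Mx_j|$ are $O(N^{-1/2})$.

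Order $M$ uniformly at random as $j_1,\dots,j_n$, and define
\[
\Pi_l=\prod_{h\le l}(1+\mathrm{i}\,x_{j_h}D_{j_h}/\delta),\qquad
|\Pi_l|\le\exp\{\|x\|^2/(2\delta^2)\}=O(1).
\]
Let $H$ be an independent Binomial$(n,\delta)$ variable. The first $H$ units form a set that includes each unit independently with probability $\delta$. Hence
\begin{equation}\label{thin}
\E[\Pi_H\mid\mathcal G_0,D]=\prod_{j\in M}(1+\mathrm{i}\,x_jD_j)=\frac{e^{\mathrm{i}uT}}{\prod_M\cos(uv_j/\sqrt n)} .
\end{equation}
The denominator is $\exp\{-u^2\|v\|^2/(2n)\}+O(1/N)$. It thus suffices to show that $\E[\Pi_H\mid\mathcal G_0]\to1$ in $L^1$.

Let $\mathcal G_l$ add the first $l$ units and their assignments to $\mathcal G_0$. Let $M_l$ be the set of remaining units, let $m_j^l=\E[D_j\mid\mathcal G_l]$, and let $\bar x_l$ and $\bar m_l$ be the means of $x_j$ and $m_j^l$ over $M_l$. Then
\[
\E[\Pi_{l+1}-\Pi_l\mid\mathcal G_l]=\frac{\mathrm{i}\,\Pi_l}{\delta}\Big\{\frac1{|M_l|}\sum_{j\in M_l}x_j(m_j^l-\bar m_l)+\bar x_l\bar m_l\Big\}.
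\]
Take $l\le2\delta N-1$. The complement of $M_l$ is a uniformly random set of size $t+l\le\lfloor\kappa N\rfloor$, and $\rho$ is nondecreasing by Jensen's inequality. The first term in braces therefore has $L^1$ norm $O(N^{-1/2})\rho(\lfloor\kappa N\rfloor)=o(1/N)$. Since $|M_l|\ge(1-\kappa)N$, the variance formula for sampling without replacement gives
\[
\E\bar x_l^2=O(N^{-2}),\qquad
\E\bar m_l^2\le\E\Big(|M_l|^{-1}\sum_{M_l}D_j\Big)^2\le\E\Big(N^{-1}\sum_iD_i\Big)^2+|M_l|^{-1}=o(1).
\]
By Cauchy--Schwarz, the second term is also $o(1/N)$ in $L^1$. Both bounds are uniform in $l$. Summing them, and using $\Pr(H>2\delta N)\to0$ and the bound on $|\Pi_l|$, proves the claim. \qed

\subsection*{Proof of Corollary \ref{cor:balance}} Otherwise Theorem \ref{thm:random}(ii) applies along a subsequence with $t=0$ and $v=x$, and gives the limit $N(0,\sigma^2)$. \qed

\subsection*{Proof of Theorem \ref{thm:twin}} For any split, let $D'$ be $D$ with its signs reversed on $M$. For the twin split this recovers the twin. Fix a set $A_0$ and sign vectors $u$ on $A_0$ and $\xi$ on its complement. Then
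\[
\Pr(A=A_0,\ D_A=u,\ D_M=\xi)=\Pr\big(D=(u,\xi),\ D'=(u,-\xi)\big).
\]
Every pair of assignments has this form for exactly one $(A_0,u,\xi)$. So the left side is always even in $\xi$ if and only if $(D,D')$ is exchangeable. An independent twin is one such case. Conditioning further on $Y_A$ and the seed changes nothing, because the potential outcomes and the seed are independent of $(D,D')$.

Reversing $D_M$ reverses the regressors $D_iV_i/2$ and leaves the controls unchanged. Thus, for fixed $(C,V)$,
\begin{equation}\label{odd}
a(-D_M)=-a(D_M),\qquad \Delta(-D_M)=-\Delta(D_M).
\end{equation}
It follows that $\E[\Delta\mid\F]=0$. Also $\E[\eta\mid\F,D]=0$, and \eqref{decomp} completes the proof. \qed

\section{Proofs for Section 4}

\subsection*{Proof of Lemma \ref{lem:noise}} Normalize $\|a\|=1$, so that $\max_i|a_i|\le\lambda$ and $\sigma^2=\Var\,\eta$ is bounded above and away from zero. Write $\varepsilon$ for the realized noise vector, $Q$ for the projection on the regressors, and $\circ$ for the entrywise product. The residual is $\varepsilon+g-Q\varepsilon$ for a nonrandom vector $g$. Let $f$ be a unit vector whose span contains $a\circ g$. Then
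\[
\hat\sigma\ge\big\{\|a\circ\varepsilon\|^2-\langle a\circ\varepsilon,f\rangle^2\big\}^{1/2}-\lambda\|Q\varepsilon\| .
\]
The quantities $\Var\|a\circ\varepsilon\|^2$, $\E\langle a\circ\varepsilon,f\rangle^2$ and $\lambda^2\E\|Q\varepsilon\|^2$ are all $O(\lambda^2)$. By the inequalities of Chebyshev and Markov, $\hat\sigma\ge\sigma-O(\lambda^{2/3})$ outside an event of probability $O(\lambda^{2/3})$. By the Berry--Esseen theorem, the distribution function of $\eta/\sigma$ is within $O(\lambda)$ of $\Phi$. Both inequalities in (N) follow. \qed

\subsection*{Proof of Theorem \ref{thm:main}} The joint law of the intervals and estimands depends only on the marginal laws of $\varepsilon_i(1)$ and $\varepsilon_i(-1)$, because just one of them is observed. We may therefore assume that all $2N$ noise terms are independent.

Let $D^0=D$, and let $D^1,\dots,D^J$ be the twins. Attach an independent seed to each unordered pair $\{h,j\}\subseteq\{0,\dots,J\}$. For $h\ne j$, consider the analysis of the experiment with assignment $D^h$, outcomes $Y(D^h)$, twin $D^j$ and that seed. Denote its quantities by $L_{hj}$, $\theta_{hj}$, $\Delta_{hj}$, $\eta_{hj}$ and $\hat\sigma_{hj}$. The analyses $(h,j)$ and $(j,h)$ have the same auxiliary data, hence the same $(C,V)$. Their main-sample assignments are opposite. By \eqref{odd},
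\begin{equation}\label{anti}
\Delta_{hj}=-\Delta_{jh}.
\end{equation}
Define
\[
\B=\big\{h:\ \#\{j\ne h:L_{hj}\le\theta_{hj}\}\le k\big\}.
\]
The construction is exchangeable in the $J+1$ indices, so the probability in \eqref{main} equals $\E|\B|/(J+1)$.

Let $E_{hj}$ be the event that analysis $(h,j)$ is not discarded and $\eta_{hj}>z\hat\sigma_{hj}$. By \eqref{anti}, each unordered pair in $\B$ can be ordered so that $\Delta_{hj}\le0$. For that order, \eqref{decomp} shows that $L_{hj}\le\theta_{hj}$ or $E_{hj}$ occurs. By the definition of $\B$, the first case arises for at most $k|\B|$ pairs. Hence
\begin{equation}\label{count}
\tfrac12|\B|(|\B|-1)\le k|\B|+\sum_j1\{j\in\B\}\sum_{h\ne j}1(E_{hj}).
\end{equation}
In the last sum we have kept the requirement $j\in\B$ and dropped the requirement $h\in\B$.

Let $\mathcal H_j$ be generated by all assignments, all seeds and the outcomes $Y(D^j)$. The event $\{j\in\B\}$ belongs to $\mathcal H_j$. The regressors of analysis $(h,j)$ are also $\mathcal H_j$-measurable, since its auxiliary outcomes are among $Y(D^j)$. Its main-sample noise consists of the terms $\varepsilon_i(-D_i^j)$, which experiment $j$ never observes. Given $\mathcal H_j$, these terms are independent and keep their original laws. Condition (N) therefore gives $\Pr(E_{hj}\mid\mathcal H_j)\le\alpha$.

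Taking expectations in \eqref{count},
\[
(\E|\B|)^2\le\E|\B|^2\le(2k+1+2J\alpha)\,\E|\B| .
\]
Thus $\E|\B|\le2k+1+2J\alpha$, which proves \eqref{main}. For the upper bounds, replace $\ell$ by $-\ell$. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}} Index the units by $x\in\mathbb F_2^g$ and let $\chi_u(x)=(-1)^{u\cdot x}$. Let the design be uniform on the $2N$ vectors $\pm\chi_u$. Its coordinates are fair and pairwise independent. Fix $e\ne0$ and let both potential outcomes equal $y=\chi_e$.

Choose a set $\B$ of assignments with odd cardinality and probability $\gamma+o(1)$. Declare a winner for each pair of assignments, so that every member of $\B$ beats all nonmembers and exactly half of the other members. A cyclic arrangement of $\B$ achieves this.

Let $D=\pm\chi_u$ and $D'=\pm\chi_v$, with $u,v,u+v\notin\{0,e\}$. The learner knows $D+D'$, which equals $2D_A$ on $A$ and zero on $M$. By linear independence of the characters, it knows the unordered pair $\{D,D'\}$. Let it output $S=y\circ D^*$, where $D^*$ is the winner, and omit $B$.

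The set $M$ is a level set of $\chi_{u+v}$, and on it the vectors $1$, $y$, $D$ and $y\circ D$ are orthogonal. The regression is therefore nonsingular, with $\bar S=0$. If $D$ is the winner, then $D\circ S=y$ on $M$, so $\hat\theta=2$ and $\hat\sigma=0$. All weights $|a_i|$ are equal.

For each $D\in\B$ with $u\notin\{0,e\}$, a twin thus gives $L_j\le0$ with probability at most $\gamma/2+o(1)$. Since $\gamma/2<\beta$, the law of large numbers proves the claim. \qed

\medskip
In this design, Bessel's inequality shows that at most $N/|A|$ assignments agree with $D$ on a set $A$. Under any splitting rule with $|A|\ge N/2$, a learner can therefore guess $D$ with probability at least $1/2$. When it does, the proxy $y\circ D$ makes the regression singular or gives $\hat\theta=2$ and $\hat\sigma=0$.

\subsection*{Proof of Theorem \ref{thm:single}} We treat strata. For fair coins, omit all centering and take $\xi=D_M$ in Step 3.

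\emph{Step 1: reduction to the base design.} Let $\Pr_0$ be the law under which $D$ and $D'$ are independent draws from $\pi_0$. Then $\Pr$ is $\Pr_0$ conditioned on both draws being accepted. This event has probability bounded away from zero, so $o_P$ and $O_P$ statements transfer from $\Pr_0$ to $\Pr$. Put
\[
W_A=N^{-1/2}\sum_AD_iX_i,\qquad W=N^{-1/2}\sum_MD_iX_i,\qquad T=(\hat\theta-\bar\theta)/\hat\sigma .
\]
Both draws are accepted if and only if $W$ belongs to
\[
\mathcal K^*=(\mathcal K_N-W_A)\cap(W_A-\mathcal K_N),
\]
which is convex, symmetric and $\F$-measurable. For the first inequality it suffices to show that
\begin{equation}\label{goal}
\Pr_0(T>z,\ W\in\mathcal K^*\mid\F)\le\{1-\Phi(z)\}\,\Pr_0(W\in\mathcal K^*\mid\F)+o(1),
\end{equation}
uniformly on an event in $\F$ whose $\Pr$-probability tends to one.

\emph{Step 2: the good event.} For a vector $v$ indexed by $M$, let $v^\circ$ be $v$ centered within the strata of $M$. Let $n_g$ be the sizes of these strata. The number of strata is $o(N)$, so $\sum_g\sqrt{n_g}=o(N)$.

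Under $\Pr_0$, the indicators $1\{i\in M\}$ have means bounded away from zero. They are independent across strata, and within a stratum their covariances are at most a constant over its size in absolute value. Sums of these indicators with bounded weights therefore have variance $O(N)$. So $n/N$ and the eigenvalues of $N^{-1}\sum_M\tilde X_i\tilde X_i'$ are bounded away from zero with probability tending to one.

Given $n_g$, the held-out units of stratum $g$ are a simple random sample. Replacing $\tilde X$ by $X^\circ$ thus changes the last matrix by a term whose expected norm is at most a constant times the number of strata over $N$, which is $o(1)$. The good event is the event that the bounds on $n/N$, on $N^{-1}\sum_MX_i^\circ X_i^{\circ\prime}$, and in (R3) all hold. From now on, fix any sequence of realizations of $\F$ in this event and work under $\Pr_0(\cdot\mid\F)$.

\emph{Step 3: coupling.} The vector $D_M$ is uniform among sign vectors that sum to zero in each stratum. As in H\'ajek \cite{Hajek}, generate it from independent fair signs $\xi$ by reversing, in each stratum, the necessary number of randomly chosen majority signs. Then $\E\|D_M-\xi\|^2\le2\sum_g\sqrt{n_g}=o(n)$. The difference $D_M-\xi$ has mean zero, is exchangeable within strata, and is independent across them. For bounded $v$, therefore,
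\[
\E\Big\{\sum_Mv_i^\circ(D_i-\xi_i)\Big\}^2\le2\sum_M(v_i^\circ)^2\,\E(D_i-\xi_i)^2=o(n).
\]
Since $\sum_Mv_iD_i=\sum_Mv_i^\circ D_i$, we obtain
\begin{equation}\label{couple}
\sum_Mv_iD_i=\sum_Mv_i^\circ\xi_i+o_P(\sqrt n)=O_P(\sqrt n).
\end{equation}
This also holds for bounded random $v$ independent of $(\xi,D_M)$.

\emph{Step 4: linearization.} Write $Y_i=y_i+D_i\tau_i/2$, where $y_i=\{Y_i(1)+Y_i(-1)\}/2$ and $\tau_i=Y_i(1)-Y_i(-1)$ have means $b_i$ and $s_i$. Let $b^C$ and $s^V$ be the projections of $b$ on $C$ and of $s$ on $V$ in the main sample. Put
\[
f=y-b^C,\qquad h=\tau-s^V,\qquad w_i=\ell'(V'V/n)^{-1}V_i .
\]
By \eqref{couple}, the normalized Gram matrix of the regression is block diagonal up to $O_P(n^{-1/2})$. The average products of the regressors with the errors $f_i+D_ih_i/2$ are also $O_P(n^{-1/2})$, because $C'f=C'(y-b)$ and $V'h=V'(\tau-s)$. Hence the coefficients differ by $O_P(n^{-1/2})$ from those of $b^C$ and $s^V$, and
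\begin{align}
\sqrt n(\hat\theta-\bar\theta)&=n^{-1/2}\sum_Mw_i(2f_iD_i+\tau_i-s_i)+o_P(1),\label{lin}\\
n\hat\sigma^2&=n^{-1}\sum_Mw_i^2(2f_i+D_ih_i)^2+o_P(1)=\omega^2+o_P(1),\notag
\end{align}
where $\omega^2=n^{-1}\sum_Mw_i^2\,\E(4f_i^2+h_i^2)$. Applying \eqref{lin} to the outcome $D_is_i/2$, for which the leading term vanishes, gives $\theta-\bar\theta=o_P(n^{-1/2})$. The other stated rates follow from the same two expansions.

\emph{Step 5: the normal limit.} Let $v=w\circ(b-b^C)$. By Step 3 and the independence of the noise,
\begin{align*}
\sqrt n(\hat\theta-\bar\theta)&=n^{-1/2}\sum_M\big\{2v_i^\circ\xi_i+2w_i(y_i-b_i)\xi_i+w_i(\tau_i-s_i)\big\}+o_P(1),\\
W&=N^{-1/2}\sum_MX_i^\circ\xi_i+o_P(1).
\end{align*}
The summands are independent, bounded and centered. The first normalized sum has variance
\[
n^{-1}\sum_M\big\{4(v_i^\circ)^2+w_i^2(4\Var\,y_i+\Var\,\tau_i)\big\}.
\]
This is at most $\omega^2$, because centering reduces a sum of squares. It is bounded away from zero, because $4\Var\,y_i+\Var\,\tau_i=2\Var\,\varepsilon_i(1)+2\Var\,\varepsilon_i(-1)$.

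Every subsequence thus has a further subsequence along which $(T,W)$ converges to a centered normal vector $(T_\infty,W_\infty)$, with $0<\Var\,T_\infty\le1$ and $W_\infty$ nondegenerate. The convergence is uniform over sets $(z,\infty)\times\mathcal K$ and $\mathbb R\times\mathcal K$ with $\mathcal K$ convex. Indeed, a nondegenerate normal law gives mass $O(\epsilon)$ to the $\epsilon$-neighborhood of the boundary of a convex set, uniformly in the set \cite{Ball}.

The Gaussian correlation inequality \cite{Royen} states that any two symmetric convex sets are nonnegatively correlated under a centered normal law. For symmetric convex $\mathcal K$, central symmetry and this inequality give
\[
\Pr(T_\infty>z,\ W_\infty\in\mathcal K)=\tfrac12\Pr(|T_\infty|>z,\ W_\infty\in\mathcal K)\le\{1-\Phi(z)\}\,\Pr(W_\infty\in\mathcal K).
\]
Since the sequence of realizations was arbitrary, \eqref{goal} follows. The other tail is treated in the same way. \qed

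\end{document}
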